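# Beyond $k$ Skills: The Exact Information Cost of pass@k Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

UpSkill (Shah et al., 2026) improves pass@k by splitting a language model into $k$ skills and querying each once. Other methods couple their attempts through shared prefixes, quasi-Monte Carlo points, determinantal processes, or prompts containing earlier answers. We determine how far any such method can go when skills fail. Suppose that every verifier has pass@1 equal to $\lambda/k$, that all responses are equally likely to be correct, and that no $k$-skill model improves pass@k by more than $\varepsilon$. We prove that a marginal-preserving sampler whose attempts share $r\log(1/\varepsilon)$ nats per attempt, with $r<\min(1,1/\lambda)$, fails with probability at least
$$(1-\lambda r)\exp\Big(-\frac{\lambda(1-r)}{1-\lambda r}\Big)-o(1)$$
as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(k)$. Branching from a shared plan attains the whole curve. The same curve governs models with any number of skills, with $r=\mathcal I(\tau;z)/\log(k/\varepsilon)$, and for these models we also find the exact law at fixed $k$ when $\lambda\le1$. As a consequence, on hard prompts with $k\to\infty$, bounded information can buy a non-vanishing improvement if and only if $k$ skills can.

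## 1 Introduction

When an answer can be checked, a language model needs to succeed only once in $k$ attempts. Independent attempts waste part of this budget, because several may be correct together or wrong together. Shah et al. [1] address this with UpSkill, which trains $k$ latent-conditioned policies with a mutual information reward. Their analysis concerns $k$ independent skills that average to the base model. It bounds the improvement in pass@k from above in terms of $\mathcal I(\tau;z)$, and from below under an assumption linking distribution shift to correctness.

That analysis leaves the choice of architecture open. Attempts could be coordinated in many other ways, and one could train far more than $k$ skills and choose among them jointly. Can these methods succeed on problems where every $k$-skill model fails? If so, how much mutual information do they need?

We show that they can, and we compute the cost. If the best $k$-skill model gains $\varepsilon$, then an attempt must carry about $\log(1/\varepsilon)$ nats about the other attempts before it can avoid redundancy with them. Attempts below this threshold are no more useful than independent draws. Our contributions are as follows:

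- We bound the pass@k of **every** marginal-preserving sampler on hard prompts in terms of the information its attempts share (Theorem 1). No latent structure or negative dependence is assumed.
- We show that the bound is asymptotically exact, at every difficulty level and every information budget (Theorem 2).
- For fixed $k$ and any number of skills, we show that the attainable fraction of the possible improvement is $\mathcal I(\tau;z)/\log(1/\varepsilon)$ (Theorem 3).
- We identify one covariance statistic that decides whether skills, or any bounded-information method, can help (Lemma 1 and Corollary 1).

## 2 Background and Related Work

### 2.1 Multi-attempt evaluation and dependent attempts

If one attempt succeeds with probability $a$, then $k$ independent attempts have pass@k equal to $1-(1-a)^k$ [2]. Arithmetic sampling [3] and QuasiMoTTo [4] couple the attempts while preserving their marginal law. Li et al. [4] compare such samplers with the union-bound ceiling $\min(1,ka)$. Our frontier runs from the independent value to this ceiling and prices each point in between.

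### 2.2 Mutual information and skills

Mutual information is a standard objective for skill discovery [5]. Its relation to downstream performance has been studied for reward maximization [6] and goal reaching [7]. The closest result to ours is Lemma 1 of [1]. Its upper bound applies only to $k$ independent skills, and it becomes trivial once $\mathcal I(\tau;z)\gg1/k$.

A $k$-skill model is a form of stratified sampling. Its comparison with independent sampling goes back to Hoeffding [8], and estimates through the variance of the success probabilities appear in [1, 9].

### 2.3 Other techniques that we use

Controlling correlations with the chain rule for information is the idea behind correlation rounding [10, 11]. We also use the bound of Russo and Zou [12] and Xu and Raginsky [13] on a sub-Gaussian process evaluated at a data-dependent index. Our additions are a potential function for the failure probability and a variance estimate supplied by the failure of skills.

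## 3 Measuring Diversity with Mutual Information

### 3.1 Objective

Fix a prompt. Let $\Omega$ be the finite set of trajectories and let $\pi>0$ be the base model. A *verifier* is a function $f:\Omega\to\{0,1\}$. A prior $\rho$ on verifiers represents what is known without the label. We call $(\Omega,\pi,\rho,k)$ an *instance* and write
$$a_f=\pi(f),\qquad \lambda_f=ka_f,\qquad m(\tau)=\mathbb E_{f\sim\rho}f(\tau).$$
Throughout, $\nu(g)=\sum_\tau\nu(\tau)g(\tau)$ and logarithms are natural.

A *sampler* is any law $P$ of a batch $(\tau_1,\dots,\tau_k)$. It may depend on $\rho$, but the batch is independent of $f$. Its score and its gain over the base model are
$$\text{pass@}k_P=1-\mathbb E\prod_{i=1}^k(1-f(\tau_i)),\qquad \Delta(P)=\text{pass@}k_P-\text{pass@}k_B,$$
where $\text{pass@}k_B=1-\mathbb E_f(1-a_f)^k$. This also covers methods that retry after each rejection: take the batch produced when every attempt is rejected. Order does not affect the score, so **we always shuffle the batch uniformly**.

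### 3.2 Skill models

A *latent sampler* has a finite family of policies $\pi_z$, of any size. It draws $(z_1,\dots,z_k)$ from any joint law and then draws $\tau_i\sim\pi_{z_i}$ independently. We write $\mathcal I(\tau;z)$ for the mutual information between an attempt and its latent, after shuffling.

A *$k$-skill model* queries once each of $k$ policies satisfying $\frac1k\sum_z\pi_z=\pi$. This is the $k$-uniform mixture model of [1]. Define
$$\varepsilon^*=\max\{\Delta(M): M\text{ is a $k$-skill model}\}.$$
No training objective can gain more than $\varepsilon^*$ within this class.

### 3.3 Information shared between attempts

For a sampler with marginals $\pi$, the total correlation per attempt is
$$D(P)=\frac1k D_{\rm KL}(P\,\|\,\pi^{\otimes k})=\frac1k\sum_{i=1}^k\mathcal I(\tau_i;\tau_{<i}).$$
This requires no latent representation. Every $k$-skill model has $D\le1$. So do fixed-size determinantal processes, and so does drawing $k$ of $N>k$ skills uniformly without replacement (Appendix B.1).

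## 4 Exact Connection Between pass@k Improvement and Mutual Information

We use two assumptions.

1. **Marginal preservation.** Each attempt in the shuffled batch has law $\pi$.
2. **Hardness.** For a constant $\kappa>0$, we have $a_f\le\kappa/k$ for all $f$ in the support of $\rho$, and $m(\tau)\le\kappa/k$ for all $\tau$. Also $k\ge\max(2,2\kappa)$.

The first is Assumption 1 of [1], and it separates diversity from changes in pass@1. The second says that on the order of $k$ attempts are needed. An instance is *$\lambda$-regular* if $a_f=m(\tau)=\lambda/k$ throughout, in which case we take $\kappa=\lambda$. We do not use the distributional impact assumption of [1].

Define the frontier
$$F_\lambda(r)=\begin{cases}(1-\lambda r)\exp\Big(-\dfrac{\lambda(1-r)}{1-\lambda r}\Big),&0\le r<\min(1,1/\lambda),\\[2mm] (1-\lambda)_+,&\text{otherwise.}\end{cases}$$

**Theorem 1 (Bound for all samplers).** Under Assumptions 1 and 2, let $0<\varepsilon\le e^{-2}$ satisfy $\varepsilon\ge\varepsilon^*$, and put $\ell=\log(1/\varepsilon)$. Let $r=D(P)/\ell$. For a latent sampler one may instead take $r=\mathcal I(\tau;z)/\log(k/\varepsilon)$. There is a constant $C_\kappa$ such that, with
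$$\mathrm{err}=C_\kappa\Big(\frac{\log\ell}{\ell}+\sqrt{\frac\ell k}\Big),$$

(a) $\Delta(P)\le \kappa r/e+\mathrm{err}$;

(b) on a $\lambda$-regular instance, $\;1-\text{pass@}k_P\ge F_\lambda(r)-\mathrm{err}$.

**Theorem 2 (The bound is exact).** Let $\lambda>0$ and $r\in[0,\min(1,1/\lambda)]$ be rational. There is a sequence of $\lambda$-regular instances, numbers $\varepsilon\ge\varepsilon^*$, and marginal-preserving latent samplers along which $\mathrm{err}\to0$ and
$$\frac{D(P)}{\log(1/\varepsilon)}\le r+o(1),\qquad \frac{\mathcal I(\tau;z)}{\log(k/\varepsilon)}\to r,\qquad 1-\text{pass@}k_P\to F_\lambda(r).$$

The frontier starts at the independent value $e^{-\lambda}$. It decreases strictly until it meets the union bound at $r=\min(1,1/\lambda)$. Since $F_1(r)=(1-r)/e$, the constant $1/e$ in part (a) is optimal.

The next result applies to small budgets, such as the $k=5$ used in [1].

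**Theorem 3 (Fixed $k$).** Fix $k\ge2$ and $0<a\le1/k$, and let $\varepsilon,\ell$ be as in Theorem 1. On a $ka$-regular instance, every marginal-preserving latent sampler satisfies
$$\frac{\text{pass@}k_P-\text{pass@}k_B}{ka-\text{pass@}k_B}\le\frac{\mathcal I(\tau;z)}{\log(1/\varepsilon)}+O_{k,a}(\ell^{-3/4}).$$
If $1/a$ is an integer, then for each $r\in[0,1]$ there are examples with $\varepsilon\to0$ in which both sides tend to $r$.

It remains to say when $\varepsilon^*$ is small. For independent $f,g\sim\rho$, let
$$\Gamma=k^3\,\mathbb E\big[\operatorname{Cov}_\pi(f,g)^2\big].$$

**Lemma 1.** Under Assumption 2, $\;c_\kappa\Gamma\le\varepsilon^*\le\frac12\sqrt\Gamma$, where $c_\kappa>0$ depends only on $\kappa$.

The lower bound is constructive. It draws plausible verifiers from $\rho$ and assigns one skill to each, without using the true verifier.

**Corollary 1.** Along any sequence of instances satisfying Assumption 2 with fixed $\kappa$ and $k\to\infty$, the following are equivalent:

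1. $\Gamma\to0$.
2. $\varepsilon^*\to0$.
3. Every sequence of marginal-preserving samplers with bounded $D$ has $\limsup\Delta(P)\le0$.

*Proof.* Lemma 1 shows that 1 and 2 are equivalent. Theorem 1(a) with $\varepsilon=\max(\varepsilon^*,1/k)$ shows that 2 implies 3. Since $k$-skill models have $D\le1$, 3 implies 2. ∎

To prove Theorem 1, we call an attempt *heavy* if the earlier attempts made it about $1/\varepsilon$ times more likely than it is under $\pi$, and *light* otherwise. The information budget limits the number of heavy attempts. For light attempts, the failure of skills implies that later attempts cannot aim at the verifiers they missed. Appendix A combines these two facts through a potential function.

## 5 Branching Environment

We first describe the simplest case in which skills fail and another sampler succeeds. A trajectory consists of one of $n$ plans followed by one of $k$ completions, all equally likely under $\pi$. Each plan has exactly one correct completion, chosen uniformly and independently across plans.

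A sampler that draws one plan and tries all its completions has pass@k equal to 1, and its cost is $D\le\log n+1$. No $k$-skill model gains more than $1/(2n)$, because independent skills cannot agree on a random plan.

To trace the whole frontier, we take several disjoint blocks of this kind and place the verifier in a random block. The sampler branches exhaustively in some blocks and spends its remaining attempts independently on the others. Appendix B.2 gives the calculation.

## 6 Conclusion

On hard prompts with many attempts, $k$ skills can give a non-vanishing gain whenever any bounded-information method can. Methods that use more information can succeed where skills fail. Their least possible cost is given by $F_\lambda$, and it is attained by adding one latent that all attempts share. This suggests a concrete extension of UpSkill: sample a common plan first, and diversify within it.

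**Limitations.** The error terms decay only logarithmically, so the results do not give numerical predictions at benchmark scale. The frontier is the best case over instances, and a particular instance may cost more. The examples for Theorem 2 have $\varepsilon$ of order at least $1/k$. We have not determined the frontier in terms of $D$ for fixed $k$. We also do not address the cost of training, or gains from changing the marginal policy.

## Appendix A Derivation of the Theoretical Bounds

### A.1 Setup and truncation

Write $\bar f=f-a_f$. For trajectories $x,y$, let
$$K(x,y)=\mathbb E_f f(x)f(y),\qquad \bar K(x,y)=\mathbb E_f\bar f(x)\bar f(y).$$
Expanding the square gives $\mathbb E_{\pi\otimes\pi}\bar K^2=\Gamma/k^3$. Assumption 2 gives $0\le K\le\bar K+2\kappa^2/k^2$, so $K^2\le2\bar K^2+8\kappa^4/k^4$. For $A>1$, put
$$s_A(x)=2A\sum_y\pi(y)\bar K(x,y)^2+\frac{8\kappa^4}{k^4},\qquad \bar s_A=\pi(s_A)=\frac{2A\Gamma}{k^3}+\frac{8\kappa^4}{k^4}.$$

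**Lemma 2.** Let $\nu$ be a random distribution on $\Omega$, independent of $f$, with $\mathbb E\nu=\pi$. Let $\nu^\circ(y)=\nu(y)\mathbf 1[\nu(y)\le A\pi(y)]$. Then:

(i) $\mathbb E[1-\nu^\circ(\Omega)]\le(\mathbb E D_{\rm KL}(\nu\|\pi)+1)/\log A$;

(ii) $\sum_y\nu^\circ(y)K(x,y)^2\le s_A(x)$ for every $x$ and every realization of $\nu$;

(iii) $\mathbb E[\nu(f)\nu^\circ(f)]\le\sqrt{\bar s_A}$.

*Proof.* Since $t\log t\ge-1$, we have $D_{\rm KL}(\nu\|\pi)\ge(1-\nu^\circ(\Omega))\log A-1$, which gives (i). Part (ii) follows from $\nu^\circ\le A\pi$ and $\nu^\circ(\Omega)\le1$. For (iii), Cauchy–Schwarz gives
$$\mathbb E_f[\nu(f)\nu^\circ(f)]=\sum_{x,y}\nu(x)\nu^\circ(y)K(x,y)\le\nu(\sqrt{s_A}).$$
Average over $\nu$ and apply Jensen's inequality. ∎

For $t\in[0,\infty]$, set $\alpha(t)=(1+t)e^{-t}$ and $\gamma(t)=e^{-t}$, with both equal to zero at $t=\infty$. Both lie in $[0,1]$. For $u\in\mathbb R$ and $L\ge0$, define
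$$\Phi(u,L)=\max_t\,[\alpha(t)u-\gamma(t)L]=\begin{cases}ue^{-L/u},&u>0,\\0,&u\le0.\end{cases}\tag{1}$$
A maximizer is $t=L/u$ if $u>0$ and $t=\infty$ otherwise. In both cases $\Phi(u,L)=\gamma(t)u$ at this maximizer. As a maximum of linear functions, $\Phi$ is convex.

For $H\in[0,\lambda]$, let $\phi_\lambda(H)=\Phi(1-H,\lambda-H)$. By (1), this is a maximum of affine functions of $H$ with slopes $-te^{-t}\in[-1/e,0]$. Hence $\phi_\lambda$ is convex, nonincreasing and $(1/e)$-Lipschitz. Moreover,
$$\phi_\lambda(0)=e^{-\lambda},\qquad\phi_\lambda(\lambda)=(1-\lambda)_+,\qquad F_\lambda(r)=\phi_\lambda(\lambda\min(r,1)).$$

### A.2 Derivation of Lemma 1

Fix a $k$-skill model and a verifier $f$. Put $a=a_f$, $\delta_z=\pi_z(f)-a$ and $S=\sum_z\delta_z^2$. Then $\sum_z\delta_z=0$, and the gain on $f$ is $G=(1-a)^k-\prod_z(1-a-\delta_z)$. We first show that
$$\frac{4^{-\kappa}}{2+\kappa}\,S\le G\le\frac S2.\tag{2}$$

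For the lower bound we follow [1]. The function $\log(1-t)$ has second derivative at most $-1$ on $[0,1)$, so $\prod_z(1-a-\delta_z)\le(1-a)^ke^{-S/2}$. Now use $1-e^{-S/2}\ge S/(2+S)$ and $S\le ka\le\kappa$. Also $(1-a)^k\ge4^{-\kappa}$, because $a\le1/2$.

For the upper bound, let $g(t)=\prod_z(1-a-t\delta_z)$ on $[0,1]$. Since $\sum_z\delta_z=0$,
$$g'(t)=-\frac tk\sum_{z<z'}(\delta_z-\delta_{z'})^2\prod_{j\ne z,z'}(1-a-t\delta_j)\ge-tS.$$
Integrating gives $G\le S/2$.

**Upper bound on $\varepsilon^*$.** Let $R=\frac1k\sum_z\pi_z\otimes\pi_z$. Since $\pi_z\le k\pi$, we have $R\le k\,\pi\otimes\pi$. Therefore
$$\mathbb E_fS=k\,\mathbb E_R\bar K\le k\sqrt{k\Gamma/k^3}=\sqrt\Gamma,$$
and (2) gives $\varepsilon^*\le\sqrt\Gamma/2$.

**Lower bound on $\varepsilon^*$.** Let $c=\min(1,1/\kappa)$ and $k_0=\lfloor k/2\rfloor\ge k/3$. Draw $g_1,\dots,g_{k_0}$ independently from $\rho$. Put $\zeta=(1-cm)^{k_0-1}$. This function is at least $1/2$, because $cm\le1/k$. Define
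$$u_z=\frac{c\,g_z}{2\zeta}\prod_{j\le k_0,\ j\ne z}(1-cg_j)\quad(z\le k_0),\qquad u_z=0\quad(k_0<z\le k).$$
The sum $\sum_z cg_z\prod_{j\neq z}(1-cg_j)$ is the probability of exactly one success in independent trials. Hence $\sum_zu_z\le1$. Also $\pi(u_z)\le1/k$, and $\mathbb E[u_z\mid g_z]=cg_z/2$ for $z\le k_0$.

Let $v=1-\sum_zu_z$, so that $\pi(v)\ge1/2$. The distributions
$$\pi_z(x)=\pi(x)\Big[ku_z(x)+\theta_z\frac{v(x)}{\pi(v)}\Big],\qquad\theta_z=1-k\pi(u_z)\in[0,1],$$
average to $\pi$, so they form a $k$-skill model.

For $z\le k_0$ we have $\delta_z-\theta_z\delta_{z+k_0}=k\pi(u_z\bar f)$. Thus $\delta_z^2+\delta_{z+k_0}^2\ge\frac12k^2\pi(u_z\bar f)^2$. Jensen's inequality, conditionally on $(f,g_z)$, gives
$$\mathbb ES\ge\frac k3\cdot\frac{k^2}2\cdot\frac{c^2}4\,\mathbb E\operatorname{Cov}_\pi(f,g)^2=\frac{c^2\Gamma}{24}.$$
Some realization of the $g_z$ achieves this average. By (2), Lemma 1 holds with $c_\kappa=c^24^{-\kappa}/(24(2+\kappa))$. ∎

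### A.3 Derivation of the bound for arbitrary samplers

**Proposition 1.** Under Assumptions 1 and 2, for every $B>1$ there are numbers $H_f\in[0,\lambda_f]$ with $\mathbb E_fH_f\le\kappa(D+1)/\log B$ and
$$1-\text{pass@}k_P\ge\mathbb E_f\phi_{\lambda_f}(H_f)-2\sqrt{(1+D)(2B\Gamma+8\kappa^4/k)}.$$

*Proof.* Write $\mathbb E_i$ for expectation given $\tau_1,\dots,\tau_i$, with $f$ held fixed. Let $\nu_i$ be the law of $\tau_i$ given $\tau_{<i}$, and let $\nu_i^\circ$ be its truncation at $A=B$. Let $b_i=\mathbf 1[\nu_i(\tau_i)>B\pi(\tau_i)]$ indicate that attempt $i$ is heavy. Neither $\nu_i$ nor $b_i$ depends on $f$.

**Step 1: the potential.** For fixed $f$, define
$$h_i=f(\tau_i)b_i,\qquad l_i=f(\tau_i)(1-b_i),\qquad w_i=\prod_{j\le i}(1-f(\tau_j)),$$
$$H_i=\mathbb E_i\sum_{j>i}h_j,\qquad L_i=\mathbb E_i\sum_{j>i}l_j,\qquad\Psi_i=w_i\,\Phi(1-H_i,L_i).$$
Set $H_f=H_0$. Since $H_0+L_0=\lambda_f$, we have $\Psi_0=\phi_{\lambda_f}(H_f)$. At the other end, $\Psi_k=w_k$ is the indicator of failure.

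Assumption 1 gives $\mathbb E\nu_i=\pi$ and $\mathbb ED_{\rm KL}(\nu_i\|\pi)=\mathcal I(\tau_i;\tau_{<i})$. By Lemma 2(i),
$$\mathbb E_fH_f=\sum_i\mathbb E[m(\tau_i)b_i]\le\frac{\kappa(D+1)}{\log B}.$$

**Step 2: one increment.** Let $(\alpha_i,\gamma_i)$ be the maximizing pair specified after (1), at the point $(1-H_{i-1},L_{i-1})$. It depends only on $f$ and $\tau_{<i}$. Put
$$Y_i=\alpha_iH_i+\gamma_iL_i\ge0,\qquad V_i=\Phi(1-H_{i-1},L_{i-1})=\gamma_i(1-H_{i-1})\le\gamma_i.$$
By (1), and then by dropping the nonnegative term $h_iY_i$,
$$\Psi_i\ge w_{i-1}(1-h_i-l_i)(\alpha_i-Y_i)\ge w_{i-1}\big[\alpha_i-Y_i-\alpha_ih_i-l_i(\alpha_i-Y_i)\big].$$

Let $\bar h_i=\mathbb E_{i-1}h_i$ and $\bar l_i=\mathbb E_{i-1}l_i$. Since $\mathbb E_{i-1}H_i=H_{i-1}-\bar h_i$, and likewise for $L_i$,
$$\mathbb E_{i-1}(\alpha_i-Y_i)=V_i+\alpha_i\bar h_i+\gamma_i\bar l_i.$$
The conditional mean of the square bracket is therefore
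$$V_i+\bar l_i(\gamma_i-V_i)-\bar l_i(\alpha_i\bar h_i+\gamma_i\bar l_i)+\mathbb E_{i-1}[(l_i-\bar l_i)Y_i].$$
The second term is nonnegative. The third is at least $-\nu_i^\circ(f)\nu_i(f)$, because $\bar l_i=\nu_i^\circ(f)$ and $\bar h_i+\bar l_i=\nu_i(f)$. Also $w_{i-1}V_i=\Psi_{i-1}$.

Sum over $i$, average over $f$, and apply Lemma 2(iii). This gives
$$1-\text{pass@}k_P\ge\mathbb E_f\Psi_0-k\sqrt{\bar s_B}+T,\qquad T=\sum_i\mathbb E[w_{i-1}(l_i-\bar l_i)Y_i].\tag{3}$$

**Step 3: later attempts cannot aim at what light attempts missed.** Put $c_i(1)=\alpha_i$ and $c_i(0)=\gamma_i$. By the tower property,
$$T=\sum_j\sum_{i<j}\mathbb E\big[w_{i-1}(l_i-\bar l_i)\,c_i(b_j)f(\tau_j)\big].$$
For each *fixed* pair $v=(x,b)\in\Omega\times\{0,1\}$, define
$$\xi_i^v(y)=\mathbf 1[\nu_i(y)\le B\pi(y)]\;\mathbb E_f\big[w_{i-1}c_i(b)f(x)f(y)\big],$$
$$M_j^v=\sum_{i<j}\big(\nu_i(\xi_i^v)-\xi_i^v(\tau_i)\big).$$
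The function $\xi_i^v$ is determined by $\tau_{<i}$, and $M_j^v$ is determined by $\tau_{<j}$. With $v_j=(\tau_j,b_j)$, we have $T=-\sum_j\mathbb EM_j^{v_j}$.

We have $0\le\xi_i^v(y)\le K(x,y)$, and $\xi_i^v$ vanishes on heavy $y$. Lemma 2(ii) therefore gives $\nu_i((\xi_i^v)^2)\le s_B(x)$. For $t>0$, the inequality $e^{-u}\le1-u+u^2/2$ on $u\ge0$ yields
$$\mathbb E_{i-1}\exp\big(t(\nu_i(\xi_i^v)-\xi_i^v(\tau_i))\big)\le\exp(t^2s_B(x)/2).$$
Iterating, $\log\mathbb E e^{tM_j^v}\le t^2ks_B(x)/2$.

For $v$ of positive probability, let $d_j(v)$ be the KL divergence of the law of $\tau_{<j}$ given $v_j=v$ from its unconditional law. The Donsker–Varadhan inequality gives
$$\mathbb E[M_j^v\mid v_j=v]\le\inf_{t>0}\Big(\frac{d_j(v)}t+\frac{tks_B(x)}2\Big)=\sqrt{2ks_B(x)d_j(v)}.$$
Since $b_j$ is one bit,
$$\mathbb Ed_j(v_j)=\mathcal I(v_j;\tau_{<j})\le\mathcal I(\tau_j;\tau_{<j})+\log2.$$
Also $\mathbb Es_B(\tau_j)=\bar s_B$. Applying Cauchy–Schwarz over $v_j$ and then over $j$, we obtain
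$$-T\le k\sqrt{2k\bar s_B(D+\log2)}.$$

The total error in (3) is thus at most $\sqrt{k^3\bar s_B}\,\big(k^{-1/2}+\sqrt{2D+2\log2}\big)$. For $k\ge2$ the last factor is at most $2\sqrt{1+D}$. Finally, $k^3\bar s_B=2B\Gamma+8\kappa^4/k$. ∎

### A.4 Derivation of the bound for latent samplers

**Proposition 2.** Under Assumptions 1 and 2, for a latent sampler and any $B>1$ there are numbers $H_f\in[0,\lambda_f]$ with $\mathbb E_fH_f\le\kappa(\mathcal I(\tau;z)+1)/\log(Bk)$ and
$$1-\text{pass@}k_P\ge\mathbb E_f\phi_{\lambda_f}(H_f)-\sqrt{2B\Gamma+8\kappa^4/k^2}.$$

*Proof.* Apply Lemma 2 to $\nu_i=\pi_{z_i}$ with $A=Bk$. Here $\mathbb ED_{\rm KL}(\nu_i\|\pi)=\mathcal I(\tau;z)$. Put $l_i=\nu_i^\circ(f)$, $h_i=\nu_i(f)-l_i$ and $H_f=\mathbb E_z\sum_ih_i$. Lemma 2(i) and $m\le\kappa/k$ give the bound on $\mathbb E_fH_f$.

For $h,l\ge0$ with $h+l\le1$,
$$0\le(1-h)e^{-l}-(1-h-l)\le l(h+l).$$
Replace the factors one at a time. Given $f$ and the latents, the failure probability satisfies
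$$\prod_i(1-h_i-l_i)\ge\Big(1-\sum_ih_i\Big)_+e^{-\sum_il_i}-\sum_i\nu_i^\circ(f)\nu_i(f).$$
The first term is at least $\Phi(1-\sum_ih_i,\sum_il_i)$. By convexity of $\Phi$, its mean over the latents is at least $\phi_{\lambda_f}(H_f)$. By Lemma 2(iii), the last sum has mean at most $k\sqrt{\bar s_{Bk}}$, which is the stated error. ∎

### A.5 Derivation of Theorem 1

By enlarging $C_\kappa$ we may assume $\ell\ge20$. We claim that there are $H_f\in[0,\lambda_f]$ with
$$\mathbb E_fH_f\le\kappa r+O_\kappa\Big(\frac{\log\ell}\ell\Big),\qquad1-\text{pass@}k_P\ge\mathbb E_f\phi_{\lambda_f}(H_f)-O_\kappa\Big(\frac1\ell+\sqrt{\frac\ell k}\Big).$$
If $r\ge1$, take $H_f=\lambda_f$ and use the union bound. If $r<1$, take $B=1/(\varepsilon\ell^3)$. Then $\log B=\ell-3\log\ell\ge\ell/2$, and Lemma 1 gives $B\Gamma\le1/(c_\kappa\ell^3)$. For $r=D/\ell$ the claim follows from Proposition 1, using $D<\ell$. For $r=\mathcal I(\tau;z)/\log(k/\varepsilon)$ it follows from Proposition 2.

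Part (a) now follows from
$$\phi_{\lambda_f}(H_f)\ge e^{-\lambda_f}-H_f/e\ge(1-a_f)^k-H_f/e.$$
For part (b), Jensen's inequality gives $\mathbb E_f\phi_\lambda(H_f)\ge\phi_\lambda(\mathbb E_fH_f)$. Since $\phi_\lambda$ is nonincreasing and Lipschitz, this is at least $F_\lambda(r)-O_\lambda(\log\ell/\ell)$. ∎

### A.6 Derivation of the upper bound in Theorem 3

The left side is at most 1 by the union bound, so assume $\ell\ge20$ and $\mathcal I(\tau;z)\le\ell$. Take $B=1/(\varepsilon\ell^3)$ and truncate as in A.4. Let $J$ be the set of attempts with $\nu_i(\tau_i)>Bk\pi(\tau_i)$. Lemma 2(i) gives
$$\mathbb E|J|/k\le\mathcal I(\tau;z)/\ell+O(\log\ell/\ell).$$

Given $f$, the latents and $J$, the attempts are independent, and attempt $i\notin J$ succeeds with probability $\nu_i^\circ(f)/\nu_i^\circ(\Omega)$. Replacing each of these probabilities by $a$ changes the expected failure probability by at most $\sum_i\mathbb E|\nu_i^\circ(\bar f)|$.

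The measure $\mathbb E[\nu_i^\circ\otimes\nu_i^\circ]$ has mass at most 1 and is bounded by $Bk\,\pi\otimes\pi$. By Cauchy–Schwarz,
$$\mathbb E\,\nu_i^\circ(\bar f)^2=\mathbb E\sum_{x,y}\nu_i^\circ(x)\nu_i^\circ(y)\bar K(x,y)\le\sqrt{B\Gamma}/k.$$
The replacement therefore costs at most $\sqrt k(B\Gamma)^{1/4}=O(\ell^{-3/4})$.

Apply the union bound to the attempts in $J$ and use $m\equiv a$. This gives
$$1-\text{pass@}k_P\ge\mathbb E\psi(|J|)-O(\ell^{-3/4}),\qquad\psi(j)=(1-a)^{k-j}(1-ja).$$
The increments $\psi(j+1)-\psi(j)=-ja^2(1-a)^{k-j-1}$ decrease in $j$, so $\psi$ is concave. Hence $\psi(j)\ge\psi(0)-\frac jk(\psi(0)-\psi(k))$. The bound follows because $\psi(0)=1-\text{pass@}k_B$ and $\psi(0)-\psi(k)=ka-\text{pass@}k_B>0$. ∎

## Appendix B Branching Environment Details

### B.1 Bounding the shared information

**Lemma 3.** Suppose that a marginal-preserving sampler draws a shared variable $\theta$, and then draws independently from $k$ policies whose average is $\nu_\theta$. Then $D(P)\le1+\mathbb ED_{\rm KL}(\nu_\theta\|\pi)$.

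*Proof.* Given $\theta$, call the policies $\pi_1,\dots,\pi_k$. The shuffled batch has marginals $\nu_\theta$ and law
$$\frac1{k!}\sum_\sigma\prod_i\pi_{\sigma(i)}(x_i)\le\frac{k^k}{k!}\prod_i\nu_\theta(x_i)\le e^k\prod_i\nu_\theta(x_i).$$
Its divergence from $\pi^{\otimes k}$ is thus at most $k+kD_{\rm KL}(\nu_\theta\|\pi)$. Convexity of the divergence completes the proof. ∎

In particular, $k$-skill models have $D\le1$.

The other examples in Section 3.3 satisfy $\mathbb E\prod_ig(\tau_i)\le\pi(g)^k$ for all $g\ge0$. For skills drawn without replacement, this is Maclaurin's inequality. By [14, Theorem 4], it also holds for laws on $k$-sets with a log-concave generating polynomial, which include fixed-size determinantal processes. Taking $g=\sum_i\mathbf 1_{x_i}/\pi(x_i)$ gives $k!\,P(x)/\pi^{\otimes k}(x)\le k^k$, and so $D\le1$.

### B.2 Derivation of Theorem 2

**Task.** Let $\Omega=[d]\times[n]\times[q]$, whose coordinates are the block, the plan and the completion. Let $\pi$ be uniform. A verifier chooses a uniform block $b$ and independent uniform completions $y_1,\dots,y_n$. It accepts exactly the trajectories $(b,\theta,y_\theta)$ for $\theta\in[n]$. This instance is $\lambda$-regular with $\lambda=k/(dq)$.

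**Skill models.** We have $K(x,x)=1/(dq)$, and $K(x,y)\le1/(dq^2)$ for $x\ne y$. Every skill satisfies $\pi_z(x)\le k\pi(x)=\lambda/n$. Hence
$$\mathbb E_fS=\sum_z\mathbb E_f\pi_z(f)^2-\frac{\lambda^2}k\le k\Big(\frac\lambda{ndq}+\frac1{dq^2}\Big)-\frac{\lambda^2}k.$$
By (2),
$$\varepsilon^*\le\frac{\lambda^2}{2n}+\frac{\lambda}{2q}\Big(1-\frac1d\Big).\tag{4}$$
The case $d=1$, $q=k$ is the example of Section 5.

Given rational $\lambda$ and $r$, put $p=\lambda r\le1$. Fix $d$ so that $\lambda d$ and $pd$ are integers. Let $q\ge n\to\infty$, $k=\lambda dq$ and $\varepsilon=(\lambda^2+\lambda)/n$. Then $\varepsilon\ge\varepsilon^*$, $\ell=\log n+O(1)$ and $\mathrm{err}\to0$.

**Sampler.** Choose a uniform set $U$ of $pd$ blocks and a uniform plan $\theta$. Output every trajectory in $U\times\{\theta\}\times[q]$, which uses $pdq=rk$ attempts. Draw the remaining attempts independently and uniformly from the blocks outside $U$, or from all of $\Omega$ if $p=1$. By symmetry, the shuffled marginals are $\pi$.

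**Performance.** The sampler always succeeds if $b\in U$, so it never fails when $p=1$. For $p<1$, its failure probability is
$$(1-p)\Big(1-\frac1{(1-p)dq}\Big)^{(\lambda-p)dq}\longrightarrow(1-p)\,e^{-(\lambda-p)/(1-p)}=F_\lambda(r).$$

**Information.** Each branching attempt uses a point mass, whose divergence from $\pi$ is $\log(dnq)$. Each other attempt uses a policy with divergence $O(1)$. Thus $\mathcal I(\tau;z)=r\log(nk)+O(1)$.

When $p>0$, the average of the branching policies has divergence $\log(n/p)$. Lemma 3 and convexity then give $D\le r\log n+O(1)$. When $p=0$ the attempts are independent and $D=0$. Dividing $\mathcal I(\tau;z)$ by $\log(k/\varepsilon)$ and $D$ by $\log(1/\varepsilon)$ proves Theorem 2. ∎

### B.3 Equality in Theorem 3

Take $d=1$, $q=1/a\ge k$ and $\varepsilon=1/n$. By (4), $\varepsilon\ge\varepsilon^*$. With probability $r$, choose a uniform plan and $k$ distinct uniform completions of it. Otherwise sample independently from $\pi$.

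The first option succeeds with probability $ka$, so the left side of Theorem 3 equals $r$. Using point masses as the policies in the first option and $\pi$ in the second gives $\mathcal I(\tau;z)=r\log(nq)$. Hence $\mathcal I(\tau;z)/\log(1/\varepsilon)\to r$ as $n\to\infty$. ∎
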